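# Facets from General Covers for a Service Center Location Polytope with Decision-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated location polytope in which each customer site offers the largest demand attracted by any open service center. Luo obtained a facet from every cover that satisfies a dominance condition and a criticality condition. We remove both conditions and determine, for almost all data, exactly which covers support a facet. The criterion can be checked in linear time, whereas the same question for arbitrary sets of sites and locations is NP-hard. Without any genericity assumption, we also give an explicit family of inequalities that contains Luo's facets, with a necessary and sufficient facet condition.

*Keywords:* facet-defining inequalities, service center location, decision-dependent demand, flow covers, lifting.

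## 1. Introduction

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, and let $c_j$ and $d_{ij}$ be positive numbers. The subject of this paper is the polytope $\operatorname{conv}(\chi)$, where

$$
\chi=\left\{[x,y]\in\mathbb R_+^{M\times N}\times\{0,1\}^N\;\middle|\;
\begin{array}{ll}
\sum_{i\in M}x_{ij}\le c_jy_j & \forall j\in N,\\[2pt]
\sum_{j\in N}x_{ij}\le \max_{j\in N}d_{ij}y_j & \forall i\in M
\end{array}\right\}. \tag{1}
$$

Given nonempty sets $I\subseteq M$ and $J\subseteq N$, we write

$$
x(I,J)=\sum_{i\in I}\sum_{j\in J}x_{ij},\qquad c(S)=\sum_{j\in S}c_j,\qquad d_i(S)=\max_{j\in S}d_{ij},\qquad D(S)=\sum_{i\in I}d_i(S)
$$

for $S\subseteq N$, with $d_i(\emptyset)=0$. We put $K=N\setminus J$, and abbreviate $S\cup\{j\}$ and $S\setminus\{j\}$ to $S+j$ and $S-j$.

The pair $(I,J)$ is a *cover* if $c(J)>D(J)$. It *supports a facet* if some facet-defining inequality bounds $x(I,J)$ from above by an affine function of the variables other than $x$. Our aim is to decide which covers support a facet.

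### 1.1. Motivation and background

The system (1) comes from the maximum attraction model of Luo [1, 2]. A center opened at location $j$ has capacity $c_j$ and, on its own, attracts $d_{ij}$ units of demand from site $i$. When the centers in $S$ are open, site $i$ offers $d_i(S)$ units. Opening a center can therefore raise both supply and demand.

The main theorem of [1] (Theorem 3 there) assumes that

- (H1) $c(J)>D(J)$;
- (H2) $D(J)=D(N)$;
- (H3) $c(J-j)<D(J-j)$ for every $j\in J$.

It concludes that

$$
x(I,J)\le\sum_{j\in J}c_jy_j+\big(c(J)-D(J)\big)\Big(\sum_{j\in J}(1-y_j)-1\Big) \tag{2}
$$

defines a facet of a lifted polytope $\operatorname{conv}(\chi^L)$, and hence of $\operatorname{conv}(\chi)$. Like ours, the proof uses $d_{ij}>0$ (through Theorem 1 of [1]).

By (H2), $J$ must contain a most attractive location of each site in $I$. By (H3), closing any one center of $J$ must cause a shortage. We replace both by the condition

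$$
c_j<D(K+j)\qquad\text{for at least one } j\in J, \tag{3}
$$

which says only that the open centers of $J$ are short of capacity in *some* configuration. Our results are as follows.

1. If the numbers $c_j,d_{ij}$ are linearly independent over $\mathbb Q$, as they are for almost all data, then **a cover supports a facet of $\operatorname{conv}(\chi)$ if and only if (3) holds, or $|I|=1$ and $|J|\in\{1,n\}$.** Theorem 2 proves this under weaker genericity assumptions, and examples show that those cannot be dropped.
2. For all data and every pair with $c(J)>D(N)$ and $|J|\ge2$, Theorem 3 gives an explicit valid inequality and decides when it defines a facet. Luo's theorem is a special case. Corollary 1 gives the exact facet condition for (2).
3. Without (H1), it is NP-hard to decide whether a pair supports a facet (Theorem 4).

To see the difference in scope, take $c_j=1$, $d_{i1}=2+\epsilon$ and $d_{ij}=1+\epsilon$ for $j\ge2$, where $\epsilon=1/(m+1)$. Condition (H2) forces $1\in J$. Then (H1) gives $|J|>(2+\epsilon)|I|$, while (H3) gives $|J|<(1+\epsilon)|I|+1$. So the theorem of [1] applies to no pair. By Theorem 2, every pair with $|J|>2|I|$ supports a facet. For $n=3m$, these are $(1-o(1))2^{m+n}$ pairs.

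### 1.2. Literature review

For constant demand, (2) is a flow cover inequality of Padberg, Van Roy and Wolsey [3], who gave facet conditions for these inequalities and their extensions in the single-node model. Aardal, Pochet and Wolsey [4] studied capacitated facility location with fixed demands and obtained necessary and sufficient facet conditions for effective capacity inequalities. For the decision-dependent system (1), we know of no facet result beyond [1].

We use sequential lifting in its classical form [5]. The two inequalities from which we lift in Theorem 2 are analogues of the cover and reverse cover inequalities of Marchand and Wolsey [6]; see also the flow packs of Atamtürk [7]. Bounding a submodular function by its marginal values is standard [8].

Superadditivity as a route to sequence independent lifting is due to Wolsey [9]. Gu, Nemhauser and Savelsbergh [10] developed it for flow covers. Ahmed and Atamtürk [11] and Shi, Prokopyev and Zeng [12] studied lifting for a concave function of a linear form. In these works the lifting function depends on a single number. Here it depends on the set of closed centers, because centers substitute for one another in attracting demand. Lemma 3 extends the flow cover argument to this setting.

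## 2. Polyhedral properties of $\operatorname{conv}(\chi)$

Following [1], let $\chi^L$ be obtained from (1) by adding variables $q_{ij}$ and replacing the demand constraints with

$$
\sum_{j\in N}x_{ij}\le\sum_{j\in N}d_{ij}q_{ij},\qquad \sum_{j\in N}q_{ij}\le1,\qquad 0\le q_{ij}\le y_j .
$$

These constraints imply the original ones. Conversely, let $\mathbf 1_S$ be the incidence vector of a nonempty set $S$. Let $q^S$ be a binary matrix that selects, for each site, one most attractive location in $S$. Then $[x,\mathbf 1_S]\in\chi$ implies $[x,\mathbf 1_S,q^S]\in\chi^L$.

Both convex hulls are full dimensional, because every binary $y$ is feasible and the section $y=\mathbf 1_N$ has full dimension in the other variables. Hence a proper face is a facet exactly when every linear equation that holds on it is a multiple of its defining equation.

Fix a pair $(I,J)$ and define

$$
e(S)=D(S)-c(S\cap J),\qquad \psi(S)=\min\{0,e(S)\}.
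$$

We call $S$ *positive* if $e(S)>0$ and *negative* if $e(S)<0$. The pair is *tie-free* if $e(S)\ne0$ for all nonempty $S$. For integer data, adding a common $\epsilon\in(0,1/m)$ to all $d_{ij}$ makes every pair tie-free.

Adding an element of $K$ never decreases $e$. Each $d_i$ is submodular, and therefore so is $e$. In particular,

$$
e(A\cup U)\le\sum_{j\in U}e(A+j)-(|U|-1)\,e(A)\qquad\text{for }\emptyset\ne U\subseteq N\setminus A. \tag{4}
$$

**Proposition 1.** *Condition (3) holds if and only if some positive set meets $J$. In particular, (H3) implies (3).*

*Proof.* Condition (3) says that some set $K+j$ with $j\in J$ is positive. Suppose that none is, and let $U=S\cap J\ne\emptyset$. Since $e(K)\ge0$, inequality (4) gives $e(S)\le e(K\cup U)\le0$. ∎

The idea behind our proofs is simple. At a negative set there is spare capacity, so flow can move between centers. At a positive set there is unserved demand, so capacity can move between sites. An inequality that is tight at enough sets of both kinds defines a facet.

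### 2.1. Technical lemmas for the facet proofs

Let $f(S)$ be the maximum of $x(I,J)$ subject to $[x,\mathbf 1_S]\in\chi$, and let $F(S)$ be the set of maximizers.

**Lemma 1.** *We have $f(S)=\min\{D(S),c(S\cap J)\}=c(S\cap J)+\psi(S)$. Moreover:*

(a) *Let $x\in F(S)$. If $e(S)\ge0$, then $x(I,j)=c_j$ for $j\in S\cap J$. If $e(S)\le0$, then $x(i,J)=d_i(S)$ and $x_{ik}=0$ for $i\in I$ and $k\in K$.*

(b) *Suppose that $S$ is positive and that $\alpha x=\sum_{i,j}\alpha_{ij}x_{ij}$ is constant on $F(S)$. Then $\alpha_{ij}=\alpha_{i'j}$ for $i,i'\in I$ and $j\in S\cap J$. Also $\alpha_{ik}=0$ for $i\in M$ and $k\in S\cap K$.*

(c) *Suppose that $S$ is negative and that $\alpha x$ is constant on $F(S)$. Then $\alpha_{ij}=\alpha_{ij'}$ for $i\in I$ and $j,j'\in S\cap J$. Also $\alpha_{ij}=0$ for $i\notin I$ and $j\in S\cap J$.*

*Proof.* The case $S=\emptyset$ is trivial. Otherwise, every feasible $x$ satisfies

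$$
x(I,J)\le x(M,J)\le c(S\cap J),\qquad x(I,J)\le x(I,N)\le D(S).
$$

The smaller bound is attained by the feasible point

$$
x^S_{ij}=\frac{d_i(S)\,c_j}{\max\{D(S),c(S\cap J)\}}\qquad(i\in I,\ j\in S\cap J),
$$

whose other entries are zero. This gives the value of $f(S)$. Part (a) follows from equality in the corresponding chain.

If $S$ is positive, then at $x^S$ all demand constraints are slack, and so are the capacity constraints of $S\cap K$. We therefore stay in $F(S)$ when we move a small amount from $x_{ij}$ to $x_{i'j}$, or slightly increase $x_{ik}$, with indices as in (b).

If $S$ is negative, then the capacity constraints of $S$ are slack, and so are the demand constraints outside $I$. We stay in $F(S)$ when we move a small amount from $x_{ij}$ to $x_{ij'}$ for $i\in I$, or slightly increase $x_{ij}$ for $i\notin I$, with indices as in (c). ∎

For an affine function $\pi(y)$, write $\pi(S)=\pi(\mathbf 1_S)$. For $A\subseteq B\subseteq N$, let $[A,B]=\{S:A\subseteq S\subseteq B\}$. We call $\pi$ a *majorant on $[A,B]$* if $\pi(S)\ge\psi(S)$ for all $S\in[A,B]$, and we call the sets with equality *tight*. The majorant is *spanning* if it has $|B\setminus A|+1$ tight sets with affinely independent incidence vectors. When no interval is named, it is $[\emptyset,N]$.

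**Lemma 2** (sequential lifting [5]). *Every spanning majorant on $[A,B]$ agrees on $[A,B]$ with a spanning majorant on $[\emptyset,N]$.*

*Proof.* Enlarge the interval by adding some $j\notin B$ to $B$, or by deleting some $j$ from $A$. Put $t(y)=y_j$ in the first case and $t(y)=1-y_j$ in the second. Then $t$ is $0$ on the old sets and $1$ on the new ones.

Let $\theta$ be the maximum of $\psi(S)-\pi(S)$ over the new sets. The function $\pi+\theta t$ is a majorant on the larger interval. It keeps the old tight sets and gains one outside their affine hull. Repeat this step until the interval is $[\emptyset,N]$. ∎

**Lemma 3.** *Let $\lambda>0$. Let $\sigma:2^N\to\mathbb R$ satisfy $\sigma(\emptyset)=0$ and $\sigma(U\cup W)\le\sigma(U)+\sigma(W)$ for disjoint $U,W$. Put $\varphi(W)=\min\{\lambda,\sigma(W)\}$ and $C=\{j:\sigma(\{j\})>\lambda\}$, and define*

$$
g(U)=\max_{T\subseteq C}\{\varphi(T\cup U)-\lambda|T|\}\qquad(U\subseteq N\setminus C).
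$$

*Set $\mu_j=\lambda$ for $j\in C$ and $\mu_j=g(\{j\})$ for $j\notin C$. Then $\varphi(W)\le\sum_{j\in W}\mu_j$ for every $W\subseteq N$.*

*Proof.* Note that $g(\emptyset)=0$. Let $Q=\{j:\sigma(\{j\})<0\}$. We first show that

$$
g(U_1\cup U_2)\le g(U_1)+g(U_2)\qquad\text{for disjoint }U_1,U_2\subseteq Q. \tag{5}
$$

Let $T=\{p_1,\dots,p_t\}$ attain the maximum in $g(U_1\cup U_2)$. For $0\le s\le t$, put

$$
a_s=\sigma(U_1\cup\{p_1,\dots,p_s\}),\qquad b_s=\sigma(U_2\cup\{p_{s+1},\dots,p_t\}).
$$

Subadditivity gives $a_0\le0$ and $b_t\le0$. Let $s$ be the least index with $b_s\le\lambda$. If $a_s\le\lambda$, then

$$
g(U_1)+g(U_2)\ge a_s+b_s-\lambda t\ge\sigma(T\cup U_1\cup U_2)-\lambda t\ge g(U_1\cup U_2).
$$

If $a_s>\lambda$, then $s\ge1$ and $b_{s-1}>\lambda$. We now use $p_s$ in both parts and obtain

$$
g(U_1)+g(U_2)\ge(\lambda-\lambda s)+\big(\lambda-\lambda(t-s+1)\big)=\lambda-\lambda t\ge g(U_1\cup U_2).
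$$

This proves (5).

Now split $W$ into $T=W\cap C$, $U=W\cap Q$ and the remainder $R$. For $j\in R$ we have $0\le\sigma(\{j\})=\varphi(\{j\})\le\mu_j$. Hence

$$
\varphi(W)\le\varphi(T\cup U)+\sum_{j\in R}\mu_j\le\lambda|T|+g(U)+\sum_{j\in R}\mu_j\le\sum_{j\in W}\mu_j,
$$

where the last step uses (5). ∎

### 2.2. Facet-defining inequalities from covers

Every upper bound on $x(I,J)$ that is affine in $y$ can be written as

$$
x(I,J)\le\sum_{j\in J}c_jy_j+\pi(y). \tag{6}
$$

By Lemma 1, (6) is valid exactly when $\pi$ is a majorant. Its face in $\operatorname{conv}(\chi)$ is then the convex hull of the sets $F(S)\times\{\mathbf 1_S\}$ with $S$ tight.

**Theorem 1** (Facet criterion). *Let $\pi$ be a majorant.*

(a) *Suppose that (6) defines a facet of $\operatorname{conv}(\chi)$. Then $\pi$ is spanning, and each $k\in K$ lies in a positive tight set. If $|J|\ge2$, each $j\in J$ lies in a negative tight set.*

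(b) *Suppose that $\pi$ is spanning and that*

- (i) *for some $j^*\in J$, each $j\in J$ lies in a negative tight set containing $j^*$;*
- (ii) *each $k\in K$ lies in a positive tight set;*
- (iii) *$|I|=1$, or some positive tight set meets $J$.*

*Then (6) defines a facet of $\operatorname{conv}(\chi)$.*

(c) *Under the assumptions of (b), the pair $(I,J)$ also supports a facet of $\operatorname{conv}(\chi^L)$. If the positive tight sets cover $N$, then (6) itself defines such a facet.*

*Proof.* (a) If $\pi$ is not spanning, the face satisfies a nontrivial equation in $y$ alone. If $k\in K$ lies in no positive tight set, Lemma 1(a) gives $x_{ik}=0$ on the face for $i\in I$. If $j\in J$ lies in no negative tight set, it gives $x(I,j)=c_jy_j$ on the face. None of these equations is a multiple of the equation of (6), provided that $|J|\ge2$ in the last case.

(b) Let $\alpha x+\beta y=\gamma$ hold on the face. Then $\alpha x$ is constant on $F(S)$ for each tight $S$. By (i) and Lemma 1(c), for every $j\in J$ we have $\alpha_{ij}=\alpha_{ij^*}$ if $i\in I$, and $\alpha_{ij}=0$ if $i\notin I$. By (ii) and Lemma 1(b), $\alpha$ vanishes on $M\times K$. By (iii) and Lemma 1(b), $\alpha_{ij^*}$ is the same for all $i\in I$.

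Thus $\alpha x=\theta\,x(I,J)$ for some $\theta$. Subtracting $\theta$ times the equation of (6) leaves an equation in $y$ that holds at all tight sets. It is trivial because $\pi$ is spanning.

(c) Let $\mathcal F$ be the face of $\operatorname{conv}(\chi^L)$ defined by (6). It contains $F(S)\times\{\mathbf 1_S\}\times\{q^S\}$ for each nonempty tight $S$. As in (b), the $x$-part of any equation that holds on $\mathcal F$ is $\theta\,x(I,J)$ for some $\theta$. By linear programming duality, (6) is a nonnegative combination of facet-defining inequalities that are tight on all of $\mathcal F$. At least one of them has $\theta>0$, which proves the first claim.

Now let $S$ be a positive tight set. All demand constraints are slack at $x^S$, so $[x^S,\mathbf 1_S,(1-\epsilon)q^S]\in\mathcal F$ for small $\epsilon>0$. This point stays in $\mathcal F$ if we add $\epsilon$ to any one entry $q_{ij}$ with $j\in S$. If such sets cover $N$, no equation on $\mathcal F$ involves $q$, and the argument of (b) applies. ∎

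We can now prove the main result.

**Theorem 2** (Covers that support a facet). *Let $(I,J)$ be a tie-free cover.*

(a) *If (3) holds, then $(I,J)$ supports a facet of $\operatorname{conv}(\chi)$ and a facet of $\operatorname{conv}(\chi^L)$.*

(b) *If (3) fails and $J\ne N$, then $(I,J)$ supports a facet of $\operatorname{conv}(\chi)$ if and only if $|I|=|J|=1$.*

(c) *If (3) fails and $J=N$, then $(I,J)$ supports a facet of $\operatorname{conv}(\chi)$ when $|I|=1$. It supports none when $|I|\ge2$ and the $d_{ij}$ are linearly independent over $\mathbb Q$.*

*Proof.* (a) We distinguish two cases by the sign of $e(N)$.

*Case 1: $N$ is positive.* The set $J$ is negative. Starting from $J$, add locations one at a time for as long as some addition keeps the set negative. Since there are no ties, we reach a set $B$ with

$$
J\subseteq B\subsetneq N,\qquad e(B)<0<e(B+k)\quad\forall k\notin B .
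$$

Define

$$
\pi^0(y)=e(B)\Big(1-\sum_{k\notin B}y_k\Big).
$$

This function equals $\psi$ at $B$ and at every $B+k$, and it is nonnegative on all larger sets. It is therefore a spanning majorant on $[B,N]$. Extend it by Lemma 2. The negative tight set $B$ gives (i). The positive tight sets $B+k$ cover $N$ and give (ii) and (iii). Theorem 1 applies.

*Case 2: $N$ is negative.* By (3), $K+j^*$ is positive for some $j^*\in J$. Starting from this set, add locations for as long as some addition keeps the set positive. We reach a set $A$ with

$$
K+j^*\subseteq A\subsetneq N,\qquad e(A+j)<0<e(A)\quad\forall j\notin A .
$$

Define

$$
\pi^0(y)=\sum_{j\notin A}e(A+j)\,y_j .
$$

This function equals $\psi$ at $A$ and at every $A+j$. For nonempty $U\subseteq N\setminus A$, inequality (4) and $e(A)>0$ give $\psi(A\cup U)\le e(A\cup U)\le\pi^0(A\cup U)$. So $\pi^0$ is a spanning majorant on $[A,N]$, and we extend it by Lemma 2. The negative tight sets $A+j$ contain $j^*$ and cover $N$, which gives (i). The positive tight set $A$ gives (ii) and (iii). Theorem 1 applies again.

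(b) By Proposition 1, every positive set is contained in $K$, and $f(S)=D(S)$ whenever $S$ meets $J$. Suppose that

$$
x(I,J)\le\rho(y)=\gamma+\sum_{j\in N}\beta_jy_j
$$

defines a facet. Then $\rho(S)\ge f(S)$ for all $S$, with equality at the tight sets. In particular $\gamma\ge0$. By Theorem 1(a), the tight sets span, so each location $j$ is missing from some tight set $S$. Hence $\beta_j\ge f(S+j)-f(S)\ge0$.

Each $k\in K$ lies in a positive tight set $S$. This set is contained in $K$, so $\rho(S)=f(S)=0$. Since $K\neq\emptyset$, we get $\gamma=0$ and $\beta_k=0$ for all $k\in K$. It follows that $\beta_j=\rho(K+j)\ge D(K+j)$ for $j\in J$.

Let $S$ be tight with $U=S\cap J\ne\emptyset$. Then

$$
\sum_{i\in I}\sum_{j\in U}d_i(K+j)\le\rho(S)=\sum_{i\in I}d_i(S),\qquad\text{while}\qquad d_i(S)\le\max_{j\in U}d_i(K+j).
$$

All terms are positive, so $U$ is a singleton $\{j\}$ and $d_i(S)=d_i(K+j)$ for each $i\in I$. By Lemma 1(a), the facet satisfies $x_{ij}=d_i(K+j)\,y_j$ for all $(i,j)\in I\times J$. This forces $|I|=|J|=1$.

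Conversely, let $I=\{i\}$ and $J=\{j\}$. The valid inequality $x_{ij}\le d_i(N)y_j$ is tight at the negative set $N$ and at all subsets of the positive set $K$. It defines a facet by Theorem 1(b).

(c) Every nonempty set is now negative, so $f=D$. If $|I|=1$, Lemma 2 applied to $[N,N]$ gives a spanning majorant that is tight at $N$, and Theorem 1(b) applies.

Suppose next that the $d_{ij}$ are linearly independent over $\mathbb Q$ and that $x(I,N)\le\rho(y)$ defines a facet. Let $(\nu_S)$ be a rational affine dependence among its tight sets, so that $\sum_S\nu_S=0$ and $\sum_S\nu_S\mathbf 1_S=0$. Then

$$
\sum_{i\in I}\sum_S\nu_S\,d_i(S)=\sum_S\nu_S\,\rho(S)=0 .
$$

The $i$-th inner sum is a rational combination of $d_{i1},\dots,d_{in}$, so each inner sum vanishes. The rational dependences span all real ones. Hence, for each $i\in I$, the function $d_i$ agrees on the tight sets with some affine function $h_i$. By Lemma 1(a), the facet satisfies $x(i,N)=h_i(y)$, which forces $|I|=1$. ∎

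Condition (3) can be tested in $O(mn)$ operations. Part (a) uses the absence of ties only at $N$ and at the sets $B+k$ or $A+j$. Neither genericity assumption can be omitted altogether, as the next two examples show. In both, $I=M$ and $J=N$.

*Ties.* Let $m=2$, $n=3$ and $c_j=d_{ij}=1$. The pair is a cover and satisfies (3). Here $f(S)=\min\{|S|,2\}$, whose concave envelope on the cube is $\min\{y_1+y_2+y_3,2\}$. By Theorem 1(a), the only candidates are $x(M,N)\le y_1+y_2+y_3$ and $x(M,N)\le2$. The first is the sum of the capacity constraints, and the second is the sum of the inequalities $x(i,N)\le1$. So the pair supports no facet.

*Rational dependence.* Let $m=n=3$, $c_j=6$, $d_{ii}=1$, and $d_{ij}=2$ for $i\ne j$. The pair is a tie-free cover, and (3) fails. The valid inequality $x(M,N)\le4+y_1+y_2+y_3$ is tight at all sets of size one or two, and these span. By Lemma 1(c), an equation on its face has $\alpha_{ij}=u_i$. Adding the equations at $\{j\}$ and $N-j$ shows that $4(u_1+u_2+u_3)-u_j$ does not depend on $j$. So the $u_i$ are equal and the face is a facet. It is an analogue of the odd cycle facets of uncapacitated location [13].

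The coefficients in Theorem 2 come from the recursion of Lemma 2. When $J$ can serve the largest possible demand $D(N)$, the next theorem defines each coefficient independently of the others. It allows ties.

**Theorem 3** (Explicit facets). *Suppose that $|J|\ge2$ and $\lambda=c(J)-D(N)>0$. Let $C=\{j\in J: c(J-j)<D(N-j)\}$, and define*

$$
\mu_j=\lambda\quad(j\in C),\qquad
\mu_j=\lambda+\max_{T\subseteq C}\big\{\psi\big(N\setminus(T+j)\big)-\lambda|T|\big\}\quad(j\in N\setminus C). \tag{7}
$$

(a) *The following inequality is valid for $\chi$ and for $\chi^L$:*

$$
x(I,J)\le\sum_{j\in J}c_jy_j-\lambda+\sum_{j\in N}\mu_j(1-y_j). \tag{8}
$$

(b) *It defines a facet of $\operatorname{conv}(\chi)$ if and only if $C\ne\emptyset$ or $(|I|,|J|)=(1,n)$. If $|C|\ge2$, it also defines a facet of $\operatorname{conv}(\chi^L)$.*

(c) *If $C=\emptyset$ and $(|I|,|J|)\ne(1,n)$, then no facet of $\operatorname{conv}(\chi)$ supported by $(I,J)$ contains a point with $y=\mathbf 1_N$.*

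*Proof.* (a) The function $\sigma(W)=e(N\setminus W)+\lambda$ is submodular and vanishes at $\emptyset$, so it is subadditive on disjoint sets. For $k\in K$ we have $e(N-k)\le e(N)<0$. Therefore $C=\{j\in N:\sigma(\{j\})>\lambda\}$. Also

$$
\psi(N\setminus W)=\min\{\lambda,\sigma(W)\}-\lambda .
$$

Thus the numbers (7) are those of Lemma 3. That lemma says that $\pi(y)=-\lambda+\sum_j\mu_j(1-y_j)$ is a majorant.

(c) Suppose that such a facet exists. The set $N$ is tight, so the facet is defined by an inequality

$$
x(I,J)\le\rho(y)=D(N)-\sum_{j\in N}a_j(1-y_j).
$$

Since $C=\emptyset$, we have $f(N-j)=D(N-j)$ for all $j$. Validity gives $a_j\le D(N)-D(N-j)$. Put

$$
h_i(y)=d_i(N)-\sum_{j\in N}\big(d_i(N)-d_i(N-j)\big)(1-y_j).
$$

Submodularity gives $d_i(S)\le h_i(S)$, so $x(i,N)\le h_i(y)$ is valid. On $\chi$ we thus have

$$
x(I,J)\le\sum_{i\in I}x(i,N)\le\sum_{i\in I}h_i(y)\le\rho(y).
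$$

The facet therefore satisfies $x(i,N)=h_i(y)$ for each $i\in I$. This forces $|I|=1$ and $J=N$, a contradiction.

(b) The set $N$ is tight for (8), so necessity follows from (c). For $j\notin C$, let $T_j$ attain the maximum in (7). The $n+1$ sets

$$
N,\qquad N-p\quad(p\in C),\qquad N\setminus(T_j+j)\quad(j\notin C)
$$

are tight. They are affinely independent because each $T_j$ is contained in $C$. The negative set $N$ gives condition (i) of Theorem 1.

If $p\in C$, the positive tight set $N-p$ contains $K$ and meets $J$, which gives (ii) and (iii). If $(|I|,|J|)=(1,n)$, both conditions hold trivially. Finally, if $|C|\ge2$, the sets $N-p$ cover $N$ and Theorem 1(c) applies. ∎

**Corollary 1.** *Let $(I,J)$ be a cover with $|J|\ge2$ and $(|I|,|J|)\ne(1,n)$. Then (2) defines a facet of $\operatorname{conv}(\chi)$ if and only if*

$$
D(J)=D(N)\quad\text{and}\quad c(J-j)\le D(N-j)\ \ \forall j\in J,\ \text{ strictly for some } j. \tag{9}
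$$

*Proof.* Assume (9). For $j\in J\setminus C$ we have $\psi(N-j)=0$, and for $k\in K$ we have $\psi(N-k)=-\lambda$. In both cases $T=\emptyset$ attains the maximum in (7). Hence $\mu_j=\lambda$ on $J$ and $\mu_k=0$ on $K$. So (8) coincides with (2), and Theorem 3(b) applies.

Conversely, let (2) define a facet. Validity at $N$ gives $\psi(N)\le e(J)<0$, and hence $D(N)=D(J)$. The majorant of (2) is then $\pi(S)=\lambda(|J\setminus S|-1)$.

Each $j\in J$ is missing from some tight set $S$, and there $0\le\pi(S)=\psi(S)\le0$. So $J\setminus S=\{j\}$ and $e(N-j)\ge e(S)\ge0$. Since $N$ is tight, Theorem 3(c) gives $C\ne\emptyset$. ∎

Conditions (H1)–(H3) imply (9), $|J|\ge2$ and $C=J$. The first paragraph of the proof does not use the restriction $(|I|,|J|)\ne(1,n)$. Theorem 3 therefore contains the main theorem of [1], for both polytopes.

For an example outside that theorem, take $m=1$, $J=N$, $c=(4,4,4,1)$ and $d=(6,6,6,12)$. Then $\lambda=1$, $C=\{1,2,3\}$ and $\mu_4=1+\max\{-6,-3,-2,-3\}=-1$. We obtain the facet

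$$
x(I,J)\le1+3(y_1+y_2+y_3)+2y_4 ,
$$

whereas (2) gives only $x(I,J)\le3+3(y_1+y_2+y_3)$.

### 2.3. Complexity of the facet conditions

Part (a) below shows that, unless P = NP, no polynomial-time criterion extends Theorem 2 from covers to all pairs. Part (c) proves an assertion made without proof in the conclusion of [1].

**Theorem 4.** *The following problems are NP-hard:*

(a) *deciding whether a given tie-free pair supports a facet of $\operatorname{conv}(\chi)$;*

(b) *computing the coefficients (7), although this takes polynomial time for fixed $|I|$;*

(c) *deciding whether some pair satisfies (H1)–(H3), even for $m=1$.*

*Proof.* For (a) and (b) we reduce from the stable set problem [14]. We are given a connected graph $G=(V,E)$ and an integer $1\le\kappa\le|V|$, and ask for a stable set of size $\kappa$. Let $\varepsilon(W)$ be the number of edges inside $W\subseteq V$. Deleting one end of each such edge shows that the answer is yes exactly when $|W|-\varepsilon(W)\ge\kappa$ for some $W$.

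A site *of type $(X,w)$* has $d_{ij}=1+w$ for $j\in X$ and $d_{ij}=1$ otherwise. We take $I=M$. For nonempty $S$, the value $D(S)$ is then $m$ plus the total weight $w$ of the sites whose set $X$ meets $S$.

(a) Put $R=2|V|+|E|+\kappa$ and $L=2R+2$. Let $N=V\cup\{z,a,b,k\}$ and $J=N-k$. Create sites of the following types:

- $(\{v\},2)$ and $(\{v,a,b\},1)$ for each $v\in V$;
- $(\{u,v,k\},1)$ for each $uv\in E$;
- $(\{a\},L+1)$, $(\{b\},L+1)$ and $(\{k\},L+\kappa)$.

Let $c_z=m+L+R+1$, and let all other capacities be $1$. Write $t(S)=|S\cap\{a,b,k\}|$. For nonempty $S$,

$$
e(S)=m-c_z|S\cap\{z\}|+L\,t(S)+\eta(S),
$$

where $\eta(S)$ is $|S\cap V|+\kappa|S\cap\{k\}|$ plus the number of sites of weight one whose set meets $S$. We have $0\le\eta(S)\le R$. Hence $S$ is negative if $z\in S$ and $t(S)\le1$, and every other nonempty set is positive. In particular, the pair is tie-free.

For $W\subseteq V$ and $A=(V\setminus W)+z$, direct counting gives

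$$
e(A+a)=e(A+b),\qquad e(A+k)-e(A+a)=\kappa-|W|+\varepsilon(W). \tag{10}
$$

Suppose that the answer is yes. Choose $W$ with $e(A+k)\le e(A+a)$, and put $\delta=-e(A+a)\in[1,R+1]$. Since $e(A)\le-L\le-2\delta$, the function $\delta(y_a+y_b+y_k-2)$ is a majorant on $[A,A\cup\{a,b,k\}]$. It is spanning, because $A+a$, $A+b$, $A+a+b$ and $A+a+k$ are tight. Extend it to $\pi$ by Lemma 2.

The set $A+a+k$ gives conditions (ii) and (iii) of Theorem 1. All negative sets contain $z$, and the negative tight sets $A+a$ and $A+b$ cover $J\setminus W$. For (i) it remains to place each $v\in W$ in a negative tight set. The coefficient of $y_v$ in $\pi$ is at least $e(A+a+v)-e(A+a)>0$. Since $\pi$ is spanning, some tight set $S$ contains $v$. If $S$ were positive, then $S-v$ would be positive or empty, and $\pi(S-v)<0=\psi(S-v)$. So $S$ is negative, and the pair supports a facet.

Suppose now that the answer is no, but that (6) defines a facet. By Theorem 1(a), there are negative tight sets $S_a\ni a$ and $S_b\ni b$, and a positive tight set $S\ni k$. Moving elements between two tight sets preserves the sum of their $\pi$-values, so it cannot increase the sum of their $\psi$-values.

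If $a,b\in S$, then $S-k$ and $S_a+k$ are both positive, so the sum increases. Otherwise we may assume by symmetry that $a\notin S$. Then $S-k+a$ is positive, and (10) gives $\psi(S_a-a+k)>\psi(S_a)$, so the sum increases again. Both cases are contradictory.

(b) Create a site of type $(\{u,v\},2)$ for each edge $uv$, and one of type $(\{k\},2\kappa-1)$. Let $J=V\cup Y$ and $N=J+k$, where $Y$ consists of $3|E|+2\kappa+1-2|V|\ge1$ new locations. The capacities are $2$ on $V$ and $1$ elsewhere. Then $\lambda=1$ and $C=V$, and (7) becomes

$$
\mu_k=1+\max_{T\subseteq V}\min\{-|T|,\ |T|-2\varepsilon(T)-2\kappa\}.
$$

The two terms in the minimum have average $-\kappa-\varepsilon(T)$. Thus $\mu_k=1-\kappa$ exactly when $G$ has a stable set of size $\kappa$.

For fixed $|I|$, it suffices to maximize $e(N\setminus(T+j))$ over $T\subseteq C$ for each size $|T|=t$. An optimal solution keeps open a set of at most $|I|$ locations that attain its values $d_i$, $i\in I$. Enumerate this set, and let $T$ consist of the $t$ largest capacities in $C$ outside it. For the correct choice, demand is no smaller and open capacity is no larger than in the optimal solution.

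(c) We reduce from subset sum [14], with positive integers $a_1,\dots,a_s$ and target $b\ge1$. Use locations $0,\dots,s$, with $c_0=4$ and $d_{10}=8b+2$, and with $c_j=8a_j$ and $d_{1j}=8b+1$ for $j\ge1$.

Condition (H2) says that $0\in J$. Then (H1) says that $\sum_{j\in J-0}a_j\ge b$, and (H3) at $j=0$ says that $\sum_{j\in J-0}a_j\le b$. When equality holds, the remaining conditions in (H3) read $4+8b-8a_j<8b+2$ and are satisfied. ∎

## 3. Conclusion

In the absence of ties, a cover supports a facet as soon as its open centers can be short of capacity in some configuration. For almost all data, the only other covers that support a facet of $\operatorname{conv}(\chi)$ consist of one site together with one location or all locations. The dominance and criticality conditions of [1] are thus unnecessary for the existence of a facet, while dropping the cover condition makes the question NP-hard.

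Two questions remain open. For covers with ties, we have a complete answer only for facets that meet $y=\mathbf 1_N$, under the assumptions of Theorem 3. Also, Theorem 2 recognizes the relevant covers in linear time, but it does not give a polynomial-time method for computing their coefficients.
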